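\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Worst-Case Value of Queue Awareness for Fixed-Modulation Links with Bernoulli Traffic and I.I.D. Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how much a transmitter can gain by adapting its channel threshold to its backlog. We consider Bernoulli arrivals, i.i.d.\ finite-state fading, an unlimited buffer and at most one transmission per slot. For every causal scheduler and every $\beta>1$, we show that some fixed channel threshold needs at most $\beta$ times its average power and at most $\Delta(\beta)$ times its average delay. The function $\Delta$ is explicit and, in the worst case over channels, best possible at every arrival rate. For example, $\Delta(3/2)=4/3$, and the largest factor by which queue awareness can improve delay and power together lies between $1.419$ and $1.42$. We then prove that the worst-case factor lost by using only $k$ thresholds is $1+\Theta(k^{-2})$, however many fading states there are. The single-threshold result also gives the exact worst-case loss, over convex power functions, of a constant speed against queue-dependent speeds in a processor-sharing server.
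\end{abstract}

\section{Introduction}

A wireless transmitter saves energy by holding packets until the channel is good, and it pays for the saving in delay. The simplest way to balance the two is to transmit whenever the channel is better than a fixed threshold. A cross-layer design lets the threshold move with the queue length. It is natural to ask how much this adaptation can be worth, and how fine it has to be.

The tradeoff between average delay and average power was studied by Berry and Gallager \cite{BG}. Liu, Chen and Letaief \cite{LCL} solved it for Bernoulli traffic and fixed modulation over an i.i.d.\ channel with $M$ states. Their optimal policy is a staircase with up to $M$ channel thresholds, among which the backlog selects. The result was extended to bursty arrivals in \cite{WLCE} and to Markov channels in \cite{ZTW}. For a fixed channel law, the growth of the delay near the minimum power was analyzed in \cite{BG,VM,Neely}. These works describe the optimum of a given system, whereas we seek bounds that hold for all channel laws and power budgets at once.

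Uniform comparisons of static and dynamic control are known for related queues. The closest is due to Wierman, Andrew and Tang \cite{WAT}. For a processor-sharing server with quadratic power, they showed that a constant speed during busy periods is within a factor $2$ of the optimal weighted sum of delay and energy. Vaze and Nair \cite{VN} obtained factors for tandem servers that depend on the power functions. Bergquist and Elmachtoub \cite{BE} proved two-criteria guarantees for static pricing, where the arrivals are controlled. To our knowledge, the exact worst case for service control with a general convex cost has not been determined.

In this paper, we work in the model of \cite{LCL}. The policy found there is already optimal, so we ask how large its advantage can be and how far it can be simplified. Our results are as follows.
\begin{itemize}
\item We find all pairs $(d,\beta)$ such that, on every channel, a single threshold matches any causal scheduler within a factor $d$ in delay and $\beta$ in power (Theorem~\ref{thm:main}). Equivalently, we give a sharp lower bound on the delay of every causal scheduler in terms of the single-threshold tradeoff curve.
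\item The best common factor lies between $1.419$ and $1.42$. At equal delay the power factor is unbounded, but it is at most logarithmic in the ratio of the largest to the smallest power level (Corollaries~\ref{cor:values} and \ref{cor:equal}).
\item For processor sharing, the factor $2$ of \cite{WAT} improves to less than $1.42$ and extends to all convex power functions. Our constant is tight over this class (Corollary~\ref{cor:ps}).
\item In the worst case, $\Theta(\epsilon^{-1/2})$ thresholds are necessary and sufficient to come within a factor $1+\epsilon$ in both delay and power (Theorem~\ref{thm:k}). Here we determine the order but not the constant.
\end{itemize}

Our method is to represent a scheduler by one convex function, the Lorenz curve of the ratios that appear in the local balance equations of \cite{LCL}. Each threshold is a linear piece of this curve. The result for $k$ thresholds uses the classical idea that a convex arc is approximated by $n$ chords with error $O(n^{-2})$; see \cite{Rote}.

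Section~\ref{sec:model} describes the link, and Section~\ref{sec:form} derives the representation. Sections~\ref{sec:one} and \ref{sec:many} treat one threshold and $k$ thresholds. Numerical values follow in Section~\ref{sec:num} and conclusions in Section~\ref{sec:conc}.

\section{System Model}\label{sec:model}

\subsection{System Description}

In slot $t$, a packet arrives ($a[t]=1$) with probability $\alpha\in(0,1)$, and otherwise $a[t]=0$. The channel state $h[t]$ equals $m\in\{1,\dots,M\}$ with probability $\eta_m>0$. All these variables are independent. Sending a packet in state $m$ takes power $P_m$, where $0<P_1\le\dots\le P_M<\infty$. With $v[t]\in\{0,1\}$ packets sent, the backlog obeys
\[
q[t]=q[t-1]+a[t]-v[t]\ge0,\qquad q[0]=0.
\]
The buffer is unlimited and no packet is dropped.

A \emph{scheduler} is any causal rule. It may use all arrivals and channel states up to and including slot $t$, together with private randomness. Its average delay and power are
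\[
\bar D=\frac1\alpha\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E\,q[t],\qquad
\bar P=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E\big[P_{h[t]}v[t]\big].
\]
We consider only schedulers with $\bar D<\infty$. As in \cite{LCL}, we put $\xi=(1-\alpha)/\alpha$ and write $P_{th}=\alpha\sum_m\eta_mP_m$ for the power at zero delay.

\subsection{Threshold Scheduling}

Let $H_m=\eta_1+\dots+\eta_m$ and $H_0=0$. When $h[t]=m$, the transmitter draws $U[t]$ uniformly from $(H_{m-1},H_m]$. Then $U[t]$ is uniform on $(0,1]$. It is the rank of the channel, with ties broken at random.

A \emph{$k$-threshold scheduler} has a fixed set of at most $k$ numbers in $(0,1]$. In each slot in which a packet is available, it selects a number $\mu$ from this set and transmits if and only if $U[t]\le\mu$. The selection may depend on the past, on $a[t]$ and on private randomness, but not on $U[t]$. The transmit power is still $P_{h[t]}$.

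The policy of \cite{LCL} is an $M$-threshold scheduler with the set $\{H_1,\dots,H_M\}$. A single-threshold scheduler ignores the backlog, except that it is silent when the buffer is empty. Any other rule that transmits with a fixed probability in each channel state has the same delay as a single-threshold scheduler and no smaller power.

\section{Problem Formulation}\label{sec:form}

\subsection{Energy per Packet}

The least expected power of a slot in which a packet is sent with probability $\mu$ is
\[
c(\mu)=P_1\mu+\sum_{m<M}(P_{m+1}-P_m)(\mu-H_m)^+,
\]
and the threshold $\mu$ attains it. We write $\mu=1/(1+\xi\rho)$ with $\rho\ge0$. The energy per packet $c(\mu)/\mu$ is then
\begin{equation}\label{eq:g}
g(\rho)=P_1+\sum_{m<M}(P_{m+1}-P_m)\big(1-H_m(1+\xi\rho)\big)^+ .
\end{equation}
This function is positive, convex, nonincreasing and eventually constant, and it has finitely many linear pieces.

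Conversely, for any $\alpha$, every function $g$ with these properties comes from a channel. Indeed, $c(\mu)=\mu\,g\big((1-\mu)/(\xi\mu)\big)$ is then a maximum of finitely many affine functions and equals $g(\infty)\mu$ near $0$. Its slopes give the $P_m$, and the lengths of its pieces give the $\eta_m$.

\subsection{Queueing Delay and Power Consumption}

A \emph{profile} is a continuous, convex, nondecreasing function $\Phi$ on $[0,1]$ with $\Phi(0)=0$ and $\Phi(1)<1$. Writing $\Phi^i$ for its $i$th iterate, we define
\[
L(\Phi)=\sum_{i\ge1}\Phi^i(1),\qquad G(\Phi)=\int_0^1g(\Phi'(T))\,dT .
\]
The sum converges because $\Phi(T)\le\Phi(1)T$. The next lemma shows that $L$ and $G$ represent the mean backlog and the energy per packet.

\begin{lem}\label{lem:profile}
(a) For every scheduler there is a profile $\Phi$ with $L(\Phi)\le\alpha\bar D$ and $\alpha G(\Phi)\le\bar P$. For a $k$-threshold scheduler, $\Phi$ can be taken to have at most $k$ linear pieces.

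(b) For every profile $\Phi$ with at most $k$ linear pieces, there is a $k$-threshold scheduler with $\alpha\bar D=L(\Phi)$ and $\bar P=\alpha G(\Phi)$.
\end{lem}

\begin{proof}
(a) Give slot $t$ the type $(i,l)$ if $q[t-1]+a[t]=i+1$ and the $l$th threshold is selected. For a general scheduler, use only $l=1$. By a diagonal argument, there is a sequence of horizons along which the following expected frequencies converge: $\pi_i$ for slots with $q[t]=i$, $n_{i,l}$ for slots of type $(i,l)$, and $d_{i,l}$ for transmissions in such slots. Since $\bar D<\infty$, the limit $\pi$ is a probability distribution with mean at most $\alpha\bar D$.

Arrivals that find $i$ packets alternate with departures that leave $i$ packets. Also, $a[t]$ is independent of $q[t-1]$. Hence
\begin{equation}\label{eq:balance}
\sum_ld_{i,l}=\alpha\pi_i,\qquad \sum_ln_{i,l}=\alpha\pi_i+(1-\alpha)\pi_{i+1}.
\end{equation}
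For types with $d_{i,l}>0$, define $\rho_{i,l}\ge0$ by $n_{i,l}=d_{i,l}(1+\xi\rho_{i,l})$. Let the random pair $(I,\rho)$ equal $(i,\rho_{i,l})$ with probability $d_{i,l}/\alpha$. By \eqref{eq:balance},
\begin{equation}\label{eq:rho}
\Pr\{I=i\}=\pi_i,\qquad \E[\rho;\,I=i]\le\pi_{i+1}.
\end{equation}
The type of a slot is independent of its channel. By the convexity of $c$, type $(i,l)$ therefore contributes at least $n_{i,l}\,c(d_{i,l}/n_{i,l})=d_{i,l}\,g(\rho_{i,l})$ to the power. Thus $\bar P\ge\alpha\,\E g(\rho)$.

Let $\Phi(T)$ be the integral over $[0,T]$ of the nondecreasing quantile function of $\rho$. Then $\Phi$ is convex, $G(\Phi)=\E g(\rho)$, and $\Phi(\Pr B)\le\E[\rho;B]$ for every event $B$. Taking $B=\{I\ge i\}$ and using \eqref{eq:rho} gives $\Phi(\Pr\{I\ge i\})\le\Pr\{I\ge i+1\}$. By induction, $\Phi^i(1)\le\Pr\{I\ge i\}$. Hence $L(\Phi)\le\E I\le\alpha\bar D$, which also forces $\Phi(1)<1$.

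For a $k$-threshold scheduler, $d_{i,l}/n_{i,l}$ is the $l$th threshold. So $\rho$ takes at most $k$ values, and $\Phi$ has at most $k$ pieces.

(b) Put $T_i=\Phi^i(1)$ and $\pi_i=T_i-T_{i+1}$. When $i+1$ packets are available, draw $T\in(T_{i+1},T_i)$ with density
\[
\frac{1+\xi\Phi'(T)}{\pi_i+\xi\pi_{i+1}},
\]
and select the threshold $1/(1+\xi\Phi'(T))$. The transmission probability is $\bar\mu_i=\pi_i/(\pi_i+\xi\pi_{i+1})$. It equals $1$ if $T_{i+1}=0$, so levels with $T_i=0$ are never reached.

The backlog is a birth--death chain satisfying $\pi_i\alpha(1-\bar\mu_i)=\pi_{i+1}(1-\alpha)\bar\mu_i$. Its stationary law is thus $\pi$, whose mean is $L(\Phi)$. Slots with $i+1$ packets available have frequency $\alpha(\pi_i+\xi\pi_{i+1})$, and they contribute $\alpha\int_{T_{i+1}}^{T_i}g(\Phi')$ to the power. Summing over $i$ completes the proof.
\end{proof}

In particular, the single-threshold schedulers correspond to $\Phi(T)=rT$ with $0\le r<1$, and they have
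\begin{equation}\label{eq:static}
\alpha\bar D=\frac r{1-r},\qquad\bar P=\alpha g(r).
\end{equation}

We will use two operations on profiles. First, replacing arcs by chords does not increase $G$, by Jensen's inequality. Second, for $\beta\ge1$, the dilation $\Phi_\beta(T)=\beta\Phi(T/\beta)$ is a profile with $\Phi_\beta\le\Phi$ and
\begin{equation}\label{eq:dilate}
G(\Phi_\beta)=\beta\int_0^{1/\beta}g(\Phi')\le\beta G(\Phi).
\end{equation}

\subsection{Worst-Case Problem}

Fix $\alpha$. We call $(d,\beta)$ a \emph{$k$-guarantee} if, for every finite-state channel and every scheduler with performance $(\bar D,\bar P)$, some $k$-threshold scheduler has delay at most $d\bar D$ and power at most $\beta\bar P$. Let
\[
R_k=\inf\{R:\ (R,R)\text{ is a $k$-guarantee}\}.
\]
By Lemma~\ref{lem:profile} and the discussion after \eqref{eq:g}, these notions do not depend on $\alpha$.

\section{Analysis of Single-Threshold Scheduling}\label{sec:one}

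\subsection{A Lower Bound on the Delay}

For $x\ne0$, define
\[
w(x)=\frac1{e^x-1},\qquad y(x)=xw(x),\qquad \nu(x)=\frac{1-y(x)}x,
\]
with $y(0)=1$ and $\nu(0)=1/2$. The number $\nu(x)$ is the mean of the density proportional to $e^{-xu}$ on $[0,1]$, so it decreases from $1$ to $0$. For $\beta\ge1$, let
\begin{equation}\label{eq:Delta}
F_\beta(x)=\nu(x)\big(x+\beta y(x)\big),\qquad \Delta(\beta)=\sup_{x\in\mathbb R}\frac1{F_\beta(x)}.
\end{equation}
For $x\ne0$ we also have $F_\beta(x)=(1-y(x))(1+\beta w(x))$.

The function $F_\beta$ is positive, because $x+y(x)=y(-x)$. It tends to $1$ as $x\to\infty$ and is below $1$ whenever $\nu(x)<1/\beta$. As $x\to-\infty$, it tends to $\infty$ if $\beta>1$ and to $0$ if $\beta=1$. Therefore $\Delta(1)=\infty$. For $\beta>1$, the supremum is attained and $1<\Delta(\beta)<\infty$. Since $1/\Delta$ is an infimum of increasing affine functions, $\Delta$ is continuous and nonincreasing on $(1,\infty)$.

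We need two properties of $y$. It is convex, because $y(-2u)=u\coth u+u$ and $(u\coth u)''=2(u\coth u-1)/\sinh^2u\ge0$. Also, $1/y(x)=\int_0^1e^{xu}du$, so Chebyshev's integral inequality gives
\begin{equation}\label{eq:cheb}
y(s+s')\le y(s)\,y(s')\qquad(s,s'\ge0).
\end{equation}

\begin{lem}\label{lem:key}
Let $\Phi$ be a profile, $\beta>1$ and $r=\beta\Phi(1/\beta)$. Then
\[
L(\Phi)\ge\frac1{\Delta(\beta)}\cdot\frac r{1-r}.
\]
\end{lem}

\begin{proof}
We may assume $r>0$. Let $\ell(T)=\theta T-p$ be a supporting line of $\Phi$ at $1/\beta$. Then $p\ge0$ and
\[
0<r=\theta-\beta p\le\theta-p=\ell(1)<1 .
\]
Since $\ell$ is increasing and $\Phi\ge\ell$, we have $L(\Phi)\ge L_0:=\sum_{i\ge1}(\ell^i(1))^+$. We show that $L_0(1-r)/r\ge1/\Delta(\beta)$.

If $p=0$, the left side equals $1$. If $p>0$, the sum has a bounded number of nonzero terms for $\theta$ near $1$, so the case $\theta=1$ follows from the others by continuity. Assume therefore that $p>0$ and $\theta\ne1$.

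Write $\theta=e^{-s}$. The number $p/(1-\theta)$ is positive if $s>0$, and it is below $-1$ if $s<0$. Hence it equals $w(x)$ for some $x$ with the sign of $s$. Abbreviate $w_x=w(x)$ and $w_s=w(s)=\theta/(1-\theta)$. Then
\begin{equation}\label{eq:param}
\ell^i(1)=w_x(e^{x-is}-1),\qquad r=(1-\theta)(w_s-\beta w_x),\qquad 1-r=(1-\theta)(1+\beta w_x).
\end{equation}
Let $K=x/s$, which exceeds $1$ because $\ell(1)>0$. Write $K=n+f$ with $n$ an integer and $0\le f<1$. Summing the first $n$ terms gives
\begin{equation}\label{eq:L0}
L_0=w_s-nw_x-w_xw_s(e^{fs}-1)\ge w_s-Kw_x,
\end{equation}
where we used $w_xw_s>0$ and $e^{fs}-1\le f(e^s-1)$. Equality holds when $K$ is an integer.

\emph{Case 1: $s>0$.} Put $z=w_x/w_s$, so that $\beta z<1$. By \eqref{eq:param} and \eqref{eq:L0},
\[
L_0\frac{1-r}r\ge(1-Kz)\,\frac{1+\beta w_x}{1-\beta z}.
\]
By \eqref{eq:cheb}, $Kz=y(x)/y(s)\le y(x-s)<1$. Moreover,
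\[
\frac{1+\beta w_x}{1-\beta z}=1+\beta\,\frac{w_x+z}{1-\beta z}\ge1+\beta\,\frac{w_x+z}{1-z}=1+\beta w(x-s).
\]
Hence $L_0(1-r)/r\ge F_\beta(x-s)$.

\emph{Case 2: $s<0$.} Now $w_x<-1$, $y(x)>1$ and $0<\beta w_x-w_s\le w_x-w_s$. Direct expansion gives
\[
w_s-Kw_x-(y(x)-1)(w_x-w_s)=-w_x\big[y(x)+(K-1)y(0)-Ky(x/K)\big].
\]
The right side is nonnegative by the convexity of $y$. Thus $L_0\ge(y(x)-1)(\beta w_x-w_s)$, and \eqref{eq:param} yields $L_0(1-r)/r\ge F_\beta(x)$.
\end{proof}

\subsection{The Exact Guarantee}

\begin{thm}\label{thm:main}
The pair $(d,\beta)$ is a $1$-guarantee if and only if $\beta>1$ and $d\ge\Delta(\beta)$. For every $\alpha$, each other pair already fails on some two-state channel.
\end{thm}

\begin{proof}
Given a scheduler, take $\Phi$ from Lemma~\ref{lem:profile}(a) and let $r=\beta\Phi(1/\beta)$. The profile $rT$ is the chord of $\Phi_\beta$, so \eqref{eq:dilate} gives $\alpha g(r)\le\beta\bar P$. Lemma~\ref{lem:key} gives $r/(1-r)\le\Delta(\beta)\alpha\bar D$. By \eqref{eq:static}, the condition is sufficient.

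For necessity, it is enough to treat $\beta\ge1$. Fix $x\ne0$ and an integer $K\ge2$, and set
\begin{equation}\label{eq:example}
\theta=e^{-x/K},\qquad p=(1-\theta)w(x),\qquad g(\rho)=\frac pK+(\theta-\rho)^+,\qquad\Phi(T)=(\theta T-p)^+ .
\end{equation}
This $g$ comes from a two-state channel. The profile $\Phi$ describes the scheduler that always transmits in the good state, and transmits in the bad state only when $K$ packets are available. By direct integration and the equality case of \eqref{eq:L0},
\[
G(\Phi)=p\Big(1+\frac1K\Big),\qquad L(\Phi)=w(x/K)-Kw(x).
\]
As $K\to\infty$, we have $K(1-\theta)\to x$, $Kp\to y(x)$ and $L(\Phi)/K\to\nu(x)$.

A single threshold with $g(r)\le\beta G(\Phi)$ satisfies $\theta-r\le\beta p(1+1/K)$. Hence $K(1-r)\le x+\beta y(x)+o(1)$, and
\[
\liminf_{K\to\infty}\frac{r/(1-r)}{L(\Phi)}\ge\frac1{\nu(x)(x+\beta y(x))}=\frac1{F_\beta(x)} .
\]
Taking the supremum over $x$ gives $d\ge\Delta(\beta)$, which is impossible for $\beta=1$.
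\end{proof}

\emph{Remark}: Let $D^*(P)$ and $D_1(P)$ be the least delays of all schedulers and of single-threshold schedulers under a power budget $P$. Theorem~\ref{thm:main} says that, on every channel,
\[
D^*(P)\ge\sup_{\beta>1}\frac{D_1(\beta P)}{\Delta(\beta)},
\]
and that $\Delta(\beta)$ cannot be lowered for any $\beta$.

\subsection{Evaluation and Consequences}

\begin{cor}\label{cor:values}
(a) $\Delta(3/2)=4/3$.

(b) $R_1$ is the unique solution of $\Delta(R)=R$, and $1.419<R_1<1.42$.

(c) $R_1$ is also the supremum, over channels and weights $\lambda>0$, of the ratio between the least value of $\bar P+\lambda\bar D$ with a single threshold and its infimum over all schedulers.

(d) $\Delta(\beta)-1\sim e^{-\beta-1}$ as $\beta\to\infty$, and $\Delta(1+\epsilon)\sim1/(\epsilon\ln(1/\epsilon))$ as $\epsilon\downarrow0$.
\end{cor}

\begin{proof}
Put $x=-2u\ne0$ and let $z=\coth u-1/u\in(-1,1)$ be the Langevin function. It is odd and increasing, it is concave for $u>0$, and $z'(0)=1/3$. It also satisfies $z'=1-z^2-2z/u$. Hence
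\[
\kappa:=\frac{u(1-z^2)}z=2+\frac{uz'}z\in[2,3],\qquad\kappa\ge3(1-z^2).
\]
We have $\nu(x)=(1+z)/2$ and $y(x)=1+u(1+z)$. For any constant $A$, it follows that
\begin{equation}\label{eq:quad}
2(1-z)\big(F_\beta(x)-A\big)=(\kappa-1)\beta z^2+\big(2A-\kappa(2-\beta)\big)z+\beta-2A .
\end{equation}

(a) For $\beta=3/2$ and $A=3/4$, the right side of \eqref{eq:quad} is
\[
\tfrac32(\kappa-1)z^2+\tfrac12(3-\kappa)z\ge\tfrac32z^2-\tfrac32|z|^3\ge0.
\]
Since $F_{3/2}(0)=3/4$, the claim follows.

(b) The first claim follows from Theorem~\ref{thm:main}, as $\Delta$ is continuous and nonincreasing. Now take $\beta=1.42$ and $A=1/\beta$. The right side of \eqref{eq:quad} is affine in $\kappa$. At $\kappa=2$ and $\kappa=3$ it is, to six decimals,
\[
1.42z^2+0.248451z+0.011549\quad\text{and}\quad2.84z^2-0.331549z+0.011549 .
\]
Both discriminants are below $-0.003$, and $F_\beta(0)=0.71>A$. Thus $\Delta(1.42)<1.42$. On the other hand, $F_{1.419}(-0.35)<0.70466<1/1.419$, so $\Delta(1.419)>1.419$.

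(c) The upper bound is immediate. By \eqref{eq:static}, the single-threshold power at mean backlog $L$ is
\begin{equation}\label{eq:S}
S(L)=\alpha g\big(L/(1+L)\big),
\end{equation}
which is convex and nonincreasing. The delay--power pairs that a single threshold meets or beats therefore form a closed, convex, upward closed set. For $R<R_1$, there are a channel and a scheduler for which $(R\bar D,R\bar P)$ lies outside this set. A linear form with nonnegative weights separates this point strictly from the set. Increasing both weights slightly makes them positive and preserves the separation.

(d) We have $1-F_\beta(x)=w(x)(x-\beta+\beta y(x))$, and this is positive only if $\nu(x)<1/\beta$. As $\beta\to\infty$, that condition forces $x\to\infty$ and $\beta=O(x)$, so $\beta y(x)\to0$ uniformly. The supremum of $1-F_\beta$ is therefore asymptotic to $\sup_xe^{-x}(x-\beta)=e^{-\beta-1}$.

For the second limit, note that $F_{1+\epsilon}\ge F_1$, which is bounded away from zero on every half-line $[x_0,\infty)$. So only $x=-t\to-\infty$ matters, where
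\[
F_{1+\epsilon}(-t)=\nu(-t)\big((1+\epsilon)y(t)+\epsilon t\big)\sim t(e^{-t}+\epsilon).
\]
Fix $\delta\in(0,1)$. The last expression is at least $\epsilon^{1-\delta}$ for $1\le t\le(1-\delta)\ln(1/\epsilon)$, and at least $(1-\delta)\epsilon\ln(1/\epsilon)$ for larger $t$. It is asymptotic to $\epsilon\ln(1/\epsilon)$ at $t=\ln(1/\epsilon)+\ln\ln(1/\epsilon)$.
\end{proof}

Since $\Delta>1$, no constant power factor suffices when the delay may not increase at all. The loss is nevertheless only logarithmic.

\begin{cor}\label{cor:equal}
There is an absolute constant $C_0$ with the following property. For every scheduler with $\bar P\le P_{th}$, some single threshold has delay at most $\bar D$ and power at most
\[
\bar P\Big(\ln\frac{P_{th}}{\bar P}+C_0\Big)\le\bar P\Big(\ln\frac{P_M}{P_1}+C_0\Big).
\]
The coefficient $1$ of $\ln(P_{th}/\bar P)$ cannot be reduced.
\end{cor}

\begin{proof}
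Let $L=\alpha\bar D$, $\beta=2+\ln(P_{th}/\bar P)$ and $\Delta=\Delta(\beta)$. By the convexity of \eqref{eq:S} and Theorem~\ref{thm:main},
\[
S(L)\le\frac1\Delta S(\Delta L)+\Big(1-\frac1\Delta\Big)S(0)\le\beta\bar P+\Big(1-\frac1\Delta\Big)P_{th}.
\]
The last term is $O(\bar P)$ by Corollary~\ref{cor:values}(d). The second bound holds because $\bar P\ge\alpha P_1$ and $P_{th}\le\alpha P_M$.

For sharpness, use \eqref{eq:example} with $x=Ks$, where $s>0$ is fixed and $K\to\infty$. Then $\ln(P_{th}/\bar P)\sim Ks$, and $L=L(\Phi)$ satisfies $(1-\theta)L=\theta-Kp$. A single threshold with no larger delay has $r\le L/(1+L)$, so
\[
g(r)\ge\theta-r\ge\frac{Kp}{1+L}\ge Kp(1-\theta).
\]
Its power ratio is at least $(1-o(1))K(1-e^{-s})$. Finally, let $s\downarrow0$.
\end{proof}

The same argument applies to speed scaling. Consider an M/G/1 processor-sharing server with load $\sigma>0$, that is, arrival rate times mean job size. It runs at speed $s_i>0$ when $i\ge1$ jobs are present. It draws power $\mathcal P(s)\ge0$ at speed $s$, where $\mathcal P$ is convex, and no power when idle.

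\begin{cor}\label{cor:ps}
For any such speeds with finite mean response time, and any $\beta>1$, some constant busy speed has at most $\beta$ times the mean power and at most $\Delta(\beta)$ times the mean response time. In particular, a constant speed loses a factor of at most $R_1<1.42$ in any weighted sum of the two. Neither $\Delta(\beta)$ nor $R_1$ can be lowered over the class of convex $\mathcal P$.
\end{cor}

\begin{proof}
By the insensitivity of processor sharing \cite[Sec.~3.3]{Kelly}, the stationary number of jobs satisfies $\rho_i:=\pi_{i+1}/\pi_i=\sigma/s_{i+1}$. The mean power is $\sum_i\pi_ig(\rho_i)$, where $g(\rho)=\rho\,\mathcal P(\sigma/\rho)$ is convex and nonnegative on $(0,\infty)$. Thus \eqref{eq:rho} holds with $\rho=\rho_I$, and it yields a profile as before.

The sufficiency proof of Theorem~\ref{thm:main} used only that $g$ is convex and nonnegative. It gives a ratio $r>0$, and hence the constant speed $\sigma/r$. Little's law converts backlog into response time.

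For sharpness, the function $g$ in \eqref{eq:example} corresponds to the convex power function $\mathcal P(s)=(s/\sigma)g(\sigma/s)$. Run at speed $\sigma/\theta$ with fewer than $K$ jobs, and let the speed in the other states tend to infinity. The mean backlog and power tend to $L(\Phi)$ and $G(\Phi)$. The necessity proof of Theorem~\ref{thm:main} and the separation argument of Corollary~\ref{cor:values}(c) then apply.
\end{proof}

\section{Analysis of Multi-Threshold Scheduling}\label{sec:many}

We now determine how many steps of the staircase are needed to approach the optimum.

\begin{thm}\label{thm:k}
There is an absolute constant $C$ such that, for every $k\ge1$,
\[
1+\frac1{384k^2}\le R_k\le1+\frac C{k^2}.
\]
\end{thm}

Both bounds use the function $W(T)=\sum_{i\ge0}\Phi^i(T)$ associated with a profile $\Phi$. It is convex and nondecreasing, and it satisfies
\begin{equation}\label{eq:W}
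W(0)=0,\qquad W(1)=1+L(\Phi),\qquad W(T)-W(\Phi(T))=T.
\end{equation}
Convexity gives $T\le W'(T)(T-\Phi(T))$ almost everywhere. Hence every profile satisfies
\begin{equation}\label{eq:int}
1+L(\Phi)\ge\int_0^1\frac{T}{T-\Phi(T)}\,dT .
\end{equation}

\subsection{Derivation of the Lower Bound}

Let $\gamma(v)=v+1/v$ for $v\ge1$ and $\gamma(v)=2$ for $v<1$. This function is convex and nondecreasing. For $T\in[0,1]$ and all real $v$,
\begin{equation}\label{eq:gamma}
\gamma(v)\ge(1-T)v+2\sqrt T+\Big(\sqrt T-\frac1{\max\{v,1\}}\Big)^2 .
\end{equation}
Indeed, $\gamma(v)-(1-T)v-2\sqrt T$ equals $v(\sqrt T-1/v)^2$ for $v\ge1$, and it is at least $(1-\sqrt T)^2$ for $v<1$.

\emph{The channel and a reference scheduler.} For a large integer $K$ and $i\ge0$, put $T_i=((1-i/K)^+)^2$ and $\pi_i=T_i-T_{i+1}$. For $i<K$ we have $\pi_i=(2(K-i)-1)/K^2$, and the ratios $\rho_i=\pi_{i+1}/\pi_i$ decrease strictly to $\rho_{K-1}=0$.

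Let $g$ interpolate $\gamma(K(1-\rho))$ linearly between these ratios, and let it be constant for $\rho\ge\rho_0$. This $g$ comes from a finite-state channel, and $g(\rho)\ge\gamma(K(1-\rho))$ for all $\rho\ge0$.

Let $\Phi$ be the profile with slope $\rho_i$ on $[T_{i+1},T_i]$, so that $\Phi^i(1)=T_i$. The numbers $v_i=K(1-\rho_i)$ are $K/(K-i-\frac12)$ for $i\le K-2$ and $K$ for $i=K-1$. They all exceed $1$, so as $K\to\infty$,
\[
G(\Phi)=\sum_{i<K}\pi_i\Big(v_i+\frac1{v_i}\Big)=K\pi_0+\sum_{i<K}\frac{\pi_i}{v_i}\to2+\frac23,\qquad\frac{L(\Phi)}K\to\frac13 .
\]
The scheduler given by Lemma~\ref{lem:profile}(b) therefore has
\begin{equation}\label{eq:ref}
\frac{\bar P}\alpha+\frac{4\alpha\bar D}K\to4 .
\end{equation}

\emph{Schedulers with $k$ thresholds.} Take any $k$-threshold scheduler on this channel, with performance $(\bar D',\bar P')$. Let $\Psi$ be its profile from Lemma~\ref{lem:profile}(a), and put $f(T)=K(T-\Psi(T))$. The function $1/\max\{f',1\}$ takes values in a set $Z$ of at most $k$ points.

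Since $f(0)=0$, we have $\int_0^1(1-T)f'=\int_0^1f$. Also $f+4T/f\ge4\sqrt T$. Thus \eqref{eq:int} and \eqref{eq:gamma} give
\begin{align*}
\frac{\bar P'}\alpha+\frac{4(1+\alpha\bar D')}K
&\ge\int_0^1\Big(\gamma(f')+\frac{4T}f\Big)dT\\
&\ge\int_0^1\Big(6\sqrt T+\operatorname{dist}(\sqrt T,Z)^2\Big)dT
\ \ge\ 4+\int_{1/2}^1\operatorname{dist}(u,Z)^2\,du .
\end{align*}
The points within distance $\delta$ of $Z$ have measure at most $2k\delta$. The last integral is therefore at least $\int_0^{1/2}(u/2k)^2du=1/(96k^2)$.

If $(R,R)$ is a $k$-guarantee, comparison with \eqref{eq:ref} as $K\to\infty$ yields $4R\ge4+1/(96k^2)$. This proves the lower bound in Theorem~\ref{thm:k}.

\subsection{Derivation of the Upper Bound}

We first state the chord approximation in a form that needs no bound on the slopes.

\begin{lem}\label{lem:chord}
Let $f$ be continuous and concave on $[0,\beta]$, with $f(0)=0$ and $f>0$ elsewhere. Let $0<\tau\le\beta$ and let $n\ge1$ be an integer. Then $[\tau/2,\tau]$ can be cut into at most $2n$ intervals with the following property. If $\ell$ is the affine function that agrees with $f$ at the ends of one of these intervals, and $T$ lies in that interval, then
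\[
f\le\ell+\frac{18}{n^2}\big(\ell(0)+\ell(T)\big)\quad\text{on }[0,\beta].
\]
\end{lem}

\begin{proof}
Rescale the two axes so that $\tau=1$ and $f(1/2)=1$. Then $0\le f\le2$ on $[1/2,1]$, so the graph over this interval has length at most $7/2$. Its direction turns by at most $\pi$. With at most $2(n-1)$ cuts, we obtain arcs of length at most $7/(2n)$, inside each of which the direction turns by at most $\pi/n$.

Each arc then lies within distance $\frac7{4n}\cdot\frac\pi n<6/n^2$ of its chord line $\ell$. Outside the arc, $f\le\ell$ by concavity. Hence $f\le\ell+6n^{-2}(1+|\ell'|)$ everywhere.

Finally, $\ell(0)\ge0$, $\ell(T)\ge0$ and $T\ge1/2$. So $1\le\ell(1/2)\le\ell(0)+\ell(T)$ and $|\ell'|\le2(\ell(0)+\ell(T))$.
\end{proof}

\begin{lem}\label{lem:approx}
Let $n=2^J\ge128$. For every profile $\Phi$ there is a profile $\Psi$ with at most $13n$ linear pieces such that
\[
G(\Psi)\le\Big(1+\frac{18}{n^2}\Big)G(\Phi),\qquad L(\Psi)\le\Big(1+\frac{220}{n^2}\Big)L(\Phi).
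\]
\end{lem}

\begin{proof}
Steps 1 and 2 prove the claim with $1+L$ in place of $L$. Step 3 removes the added $1$.

\emph{Step 1: construction.} Put $\epsilon=18/n^2$, $\beta=1+\epsilon$ and $\phi(T)=T-\Phi(T)$. Let $f(T)=\beta\phi(T/\beta)$ on $[0,\beta]$. For $j=0,\dots,2J-1$, apply Lemma~\ref{lem:chord} to $f$ with $\tau=2^{-j}$ and with $\lceil n2^{-j/4}\rceil$ in place of $n$. Use one further chord on $[0,n^{-2}]$.

Let $\psi$ be the resulting polygon on $[0,1]$, and put $\Psi(T)=T-\psi(T)$. The number of pieces is at most
\[
\frac{2n}{1-2^{-1/4}}+4J+1\le13n-1 .
\]
The profile $\Psi$ consists of chords of $\Phi_\beta$. Hence $G(\Psi)\le\beta G(\Phi)$ by \eqref{eq:dilate}, and $\Psi(1)\le\Phi(1)$.

Let $T\in[n^{-2},1]$, and let $\ell$ be the chord used at $T$. If $j=0$, then $\ell(\beta T)=\beta\ell(T)-\epsilon\ell(0)$ gives
\[
\phi(T)=\frac{f(\beta T)}\beta\le\frac{\ell(\beta T)+\epsilon\ell(0)+\epsilon\ell(T)}\beta\le(1+\epsilon)\psi(T).
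\]
If $j\ge1$, then $\ell(2T)\ge f(2T)\ge0$, so $\ell(0)\le2\ell(T)$. In this case $\phi(T)\le f(T)\le(1+3\epsilon2^{j/2})\psi(T)$. Since $T\le2^{-j}$, both cases give
\begin{equation}\label{eq:tol}
\Psi(T)\le(1-\delta(T))\Phi(T)+\delta(T)T,\qquad\delta(T):=\frac{3\epsilon}{\sqrt T}\le\frac{54}n<1 .
\end{equation}

\emph{Step 2: delay.} Let $S_i=\Psi^i(1)$ and $Y=\sum_{i\ge0}S_i=1+L(\Psi)$. Let $i_0$ be the first index with $S_{i_0}<n^{-2}$, and let $W$ be the function associated with $\Phi$. For $i<i_0$, its convexity together with \eqref{eq:W} and \eqref{eq:tol} gives
\[
W(S_{i+1})\le W(S_i)-S_i+3\epsilon\sqrt{S_i}.
\]
Summing, we get $\sum_{i<i_0}S_i\le1+L(\Phi)+3\epsilon\sum_{i\ge0}\sqrt{S_i}$.

Each iterate of $\Psi$ is convex and vanishes at $0$, so $S_{i+j}\le S_iS_j$. This has two consequences. First, $\sum_{i\ge i_0}S_i\le n^{-2}Y$. Second, with $N=\lfloor4Y\rfloor$ we have $S_N\le Y/(N+1)\le1/4$, and so
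\[
\sum_{i\ge0}\sqrt{S_i}\le2\sum_{i<N}\sqrt{S_i}\le2\sqrt{NY}\le4Y .
\]
Altogether, $Y\le1+L(\Phi)+217n^{-2}Y$. As $n\ge128$, this yields
\[
1+L(\Psi)\le(1+220n^{-2})(1+L(\Phi)).
\]

\emph{Step 3: small backlogs.} Let $t=\Phi(1)$. If $t=0$, take $\Psi=\Phi$. Otherwise, apply Steps 1 and 2 to the profile $\hat\Phi(T)=\Phi(tT)/t$, and call the result $\hat\Psi$. Define $\Psi(T)=t\hat\Psi(T/t)$ on $[0,t]$, and extend it by one linear piece ending at $\Psi(1)=t$.

Since $\Psi(t)\le\Phi(t)$, the slope of the new piece is at least the average of $\Phi'$ over $[t,1]$. All other slopes are averages of $\Phi'$ over subintervals of $[0,t]$. So $\Psi$ is convex, and it is a profile with at most $13n$ pieces. Because $g$ is convex and nonincreasing,
\[
G(\Psi)\le tG(\hat\Psi)+\int_t^1g(\Phi')\le\beta\int_0^tg(\Phi')+\int_t^1g(\Phi')\le\beta G(\Phi).
\]
Finally, $L(\Psi)=t(1+L(\hat\Psi))$ and $L(\Phi)=t(1+L(\hat\Phi))$, which gives the delay bound.
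\end{proof}

For $k\ge13\cdot128$, let $n$ be the largest power of two with $13n\le k$. Then $n>k/26$, and Lemmas~\ref{lem:profile} and \ref{lem:approx} give $R_k\le1+220\cdot26^2/k^2$. The finitely many smaller values of $k$ are covered by $R_k\le R_1$, after enlarging $C$. This completes the proof of Theorem~\ref{thm:k}.

\section{Numerical Results}\label{sec:num}

The table lists rounded values of $\Delta(\beta)$, obtained by evaluating \eqref{eq:Delta} numerically. They are for illustration and are not used in the proofs. With twice the power, a single threshold gives up less than about $12\%$ in delay on any channel.

\begin{center}
\begin{tabular}{l|cccccc}
Power factor $\beta$ & 1.1 & 1.25 & 1.419 & 1.5 & 2 & 3\\\hline
Delay factor $\Delta(\beta)$ & 2.95 & 1.77 & 1.419 & 1.333 & 1.116 & 1.027
\end{tabular}
\end{center}

The worst case is approached at moderate backlogs. Take two states with $\eta_1=\alpha$, and let $P_1/P_2\to0$. The scheduler that uses the bad state only when $K$ packets are available has mean backlog $(K-1)/2$. The best single threshold with $3/2$ times its power has mean backlog $(2K-3)/3$. The ratio is $1.167$, $1.259$ and $1.327$ for $K=5$, $10$ and $100$, compared with the limit $4/3$.

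\section{Conclusions}\label{sec:conc}

In this paper, we measured the value of queue awareness for a fixed-modulation link with Bernoulli arrivals, i.i.d.\ fading and an unlimited buffer. By representing causal schedulers as convex profiles, we found the exact worst-case tradeoff between the extra power and the extra delay of a single channel threshold. No causal scheduler, including the optimal one of \cite{LCL}, improves on the single-threshold curve by a factor of $1.42$ in both measures, while two-state channels allow a factor above $1.419$. With $k$ thresholds, the worst-case relative loss is of order $k^{-2}$ regardless of the number of fading states. The constants in this last result are far apart, and the exact value of $R_k$ for $k\ge2$ remains open.

\end{document}
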